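# Compositional Diffusion Guidance without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Several conditions are usually imposed on a diffusion model by adding one guidance field per condition. Existing guarantees for this practice rely on independence between the conditions. This work removes that requirement. We assume only that the cosine between fields $i$ and $j$ stays above $-\rho_{ij}$, and we measure conflict by $D=\max_i\sum_j\rho_{ij}$. Every pair of conditions may conflict.

First, for $D\ge2$, suppose that each condition fails with probability at most $c/(D\log^2D)$. Then explicit adaptive weights make a single trajectory satisfy all conditions almost surely, whatever their number, the dimension and the data distribution. The threshold is optimal up to the logarithms, and a version of the weights is computable in polynomial time. Second, for $D<1$, we compose arbitrarily rare conditions at the minimax optimal KL cost. As a consequence of the first result, we obtain a Lovász local lemma for jointly Gaussian vectors in which a row sum of correlations replaces the dependency graph.

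## 1 Introduction

Guidance steers a diffusion model towards a condition $c$ by adding a multiple of $\nabla\log p_t(c|x)$ to the score (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). Azangulov et al. (2025) let this multiple depend on the current state. They derived an Itô identity for the classifier confidence, deduced that guided samples end in the support of the conditional distribution, and posed the choice of weight as a stochastic control problem.

For one condition, a constant weight already recovers the support. Applications often involve many conditions, such as a list of attributes, a list of negative prompts, or one validity constraint per bond of a molecule. The fields can then oppose each other. Their conjunction typically has exponentially small probability, which rules out rejection sampling and makes a classifier for the conjunction hard to train.

We ask when adaptive scalar weights on the individual fields can enforce all the conditions at once, and what those weights should be.

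### 1.1 Related Works

Summing guidance fields was proposed by Liu et al. (2022) and examined by Du et al. (2023). It is known to be correct for factorized distributions (Bradley et al., 2025). Alesiani et al. (2026) give exact composition rules under conditional independence or mutual exclusivity. For dependent conditions, Jaiswal and Farooque (2026) observe frequent failures, and Yu et al. (2026) relate the error to the cosine between fields and learn a correction. Skreta et al. (2025) choose weights from densities tracked along the trajectory. Support guarantees for a single condition appear in Azangulov et al. (2025) and Cao et al. (2026).

The classical tool for satisfying many likely conditions is the local lemma (Erdős and Lovász, 1975; Shearer, 1985), made algorithmic by Moser and Tardos (2010). It requires each event to be jointly independent of all but a few others. The lopsided version (Erdős and Spencer, 1991) and the soft-core version (Scott and Sokal, 2005) instead assume bounds on probabilities conditioned on arbitrarily many other events. For Gaussian vectors, the reverse Hölder inequality of Chen et al. (2015) bounds joint probabilities from below, but it is void when the covariance is singular.

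The closest work is Harvey et al. (2018), who round independent variables one at a time with the independence polynomial as a potential. We borrow this idea, together with the soft-core polynomial of Scott and Sokal (2005). The new ingredient is a differential inequality, Lemma 3, that ties this polynomial to pairwise angles. Section 4 uses the Gaussian orthant function from the work of Mossel and Neeman (2015) and Neeman (2014) on the inequality of Borell (1985).

### 1.2 Our Contributions

First, we prove joint support recovery from pairwise angles alone, with no independence and no sparsity (Theorem 4). Weights with a fixed upper bound fail with probability exponentially close to one (Proposition 5). The Gaussian local lemma is Corollary 6.

Second, we determine exactly which conflict matrices allow arbitrarily rare conditions to be composed. For these matrices we find the minimax optimal weights (Theorem 7).

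Finally, although the weights of Theorem 4 involve a sum with exponentially many terms, we obtain a polynomial-time rule under the same hypothesis (Theorem 9).

## 2 Background

### 2.1 Diffusion Models via Stochastic Differential Equations

Let $p$ be any probability measure on $\mathbb R^d$. Let $X_0\sim p$ and $dX_t=-X_t\,dt+\sqrt2\,dB_t$, and write $p_t$ for the density of $X_t$. Fix a horizon $T$ and a starting point $y$. The backward process with control $u$ is

$$dY_t=\big[Y_t+2\nabla\log p_{T-t}(Y_t)+2u_t\big]dt+\sqrt2\,dB_t,\qquad Y_0=y.\tag{1}$$

For $u=0$, its law $\mathbb P$ is that of $(X_{T-t})_{t\le T}$ given $X_T=y$. Under $\mathbb P$, paths are continuous on $[0,T]$ and the law of $Y_T$ is equivalent to $p$. The space-time generator is

$$\mathcal L=\partial_t+(x+2\nabla\log p_{T-t})\cdot\nabla+\Delta .$$

The Girsanov density of a control is $\mathcal E_t(u)=\exp\big(\sqrt2\int_0^tu\cdot dB-\int_0^t\|u\|^2ds\big)$. When it defines a law $\mathbb Q$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\int_0^T\|u\|^2dt$.

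### 2.2 Guidance

Let $c_1,\dots,c_K$ be conditions with likelihoods $p(c_i|x)\in[0,1]$ and $p(c_i)>0$. A condition is *hard* if its likelihood is an indicator. Put

$$h_i(t,x)=\Pr(c_i\mid X_{T-t}=x),\qquad G_i=\log h_i-\log p(c_i).$$

These functions are smooth for $t<T$, and $\mathcal Lh_i=0$. Under $\mathbb P$, the martingale $h_i(t,Y_t)$ converges to $p(c_i|Y_T)$. Also, $h_i(0,y)\to p(c_i)$ as $T\to\infty$.

The field $\nabla G_i$ is the difference between a conditional score and the unconditional score. *Compositional guidance* is a control of the form

$$u=\sum_{i=1}^Kw_i\nabla G_i$$

with adapted scalar weights $w_i$. Along (1), Itô's formula gives

$$dG_i=\big(2u\cdot\nabla G_i-\|\nabla G_i\|^2\big)dt+\sqrt2\,\nabla G_i\cdot dB_t.\tag{2}$$

For $K=1$ and $w_1=1+w$, this is Lemma 1 of Azangulov et al. (2025). By (2), the confidences $h_i$ can be tracked from their initial values using the scores alone. Our weights use the trajectory only through these confidences, so they need no further network.

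### 2.3 The Repulsive Lattice Gas

Let $W\in[0,1]^{K\times K}$ be symmetric with zero diagonal, and write $W_ia=(W_{ij}a_j)_j$. Define

$$Z(a)=\sum_{S\subseteq[K]}\ \prod_{i\in S}(-a_i)\prod_{\{i,j\}\subseteq S,\ i\ne j}W_{ij},\qquad \mathcal R=\{a\ge0: Z>0\text{ on the box }[0,a]\}.$$

Differentiating gives

$$\partial_iZ(a)=-Z(W_ia),\qquad\partial_i\partial_jZ(a)=W_{ij}Z(W_iW_ja).\tag{3}$$

On $\mathcal R$, therefore, $Z$ is decreasing, $Z\le1$, all second derivatives are nonnegative, and every $a_i<1$. The function $\bar Z(a)=\max(0,\min_{[0,a]}Z)$ is continuous. It equals $Z$ on $\mathcal R$ and vanishes elsewhere. On $\mathcal R$ set

$$R_i(a)=-\partial_i\log Z(a)=\frac{Z(W_ia)}{Z(a)},\qquad N(a)=\sum_ia_iR_i(a).$$

The following facts are elementary consequences of the recursion studied by Scott and Sokal (2005). Proofs omitted from the main text, including this one, are in Appendix A.

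**Lemma 1.**

(a) Each $R_i$ is nondecreasing on $\mathcal R$.

(b) For $a\in\mathcal R$, we have $\sum_{j\ne i}(1-W_{ij})\,a_jR_j(W_ia)\le\log(1/a_i)$.

(c) If $0\le a_i\le\frac14$ and $\sum_{j\ne i}(1-W_{ij})a_j\le\frac18$ for all $i$, then $a\in\mathcal R$, all $R_i(a)\le4$, and $Z(a)\ge e^{-4\sum_ia_i}$.

(d) If $a\in\mathcal R$, $\lambda\ge0$ and $(\lambda-1)N(a)<1$, then $\lambda a\in\mathcal R$ and $Z(\lambda a)\ge\big(1-(\lambda-1)N(a)\big)Z(a)$. If also $\lambda\ge1$, then $R_i(\lambda a)\le R_i(a)/\big(1-(\lambda-1)N(a)\big)$.

## 3 Theoretical Results for Compositional Guidance

We make one assumption on the conditions.

**Assumption A.** There are a symmetric matrix $\rho\in[0,1]^{K\times K}$ with zero diagonal and a continuous function $\eta:[0,T)\to[0,\infty)$ such that, for all $i\ne j$ and all $(t,x)$,

$$\nabla h_i\cdot\nabla h_j\ \ge\ -\rho_{ij}\sqrt{\|\nabla h_i\|^2+\eta_t}\,\sqrt{\|\nabla h_j\|^2+\eta_t}.$$

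The *total conflict* is $D=\max_i\sum_j\rho_{ij}$.

For $\eta=0$, the assumption says that $\cos(\nabla G_i,\nabla G_j)\ge-\rho_{ij}$. A positive $\eta$ relaxes this where the gradients are small. Positive alignment is unrestricted, and $\rho_{ij}=1$ places no restriction on the pair.

### 3.1 Analysis of Potentials Along Guided Trajectories

The ideal control is the log-gradient of the probability that all conditions hold. That probability is unknown. The next lemma, a form of Doob's transform, lets us replace it by a subsolution.

**Lemma 2.** Let $\psi:[0,T)\times\mathbb R^d\to[0,1]$ be continuous, with $\psi_0:=\psi(0,y)>0$. Suppose that on $\{\psi>0\}$ it is $C^{1,2}$ and satisfies $\mathcal L\psi\ge0$. Then (1) with $u=\nabla\log\psi$ has a unique solution on $[0,T)$. It stays in $\{\psi>0\}$, extends continuously to time $T$, and its law $\mathbb Q$ satisfies

$$\frac{d\mathbb Q}{d\mathbb P}\le\frac1{\psi_0}\limsup_{t\to T}\psi(t,Y_t).$$

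A natural candidate is $\psi=\bar Z(1-h_1,\dots,1-h_K)$. It is affine in each confidence, so any conflicting pair with $W_{ij}>0$ can make $\mathcal L\psi$ negative. Setting $W_{ij}=0$ for all conflicting pairs gives only the union bound when every pair conflicts.

We therefore keep $W$ soft and raise the failure probabilities to a power slightly below one. This creates a little convexity in each coordinate, and Lemma 1(b) shows that it suffices throughout $\mathcal R$.

Let $q\in(0,1)$ satisfy $\int_0^T\eta\le q^2$, and let $z\ge1$. Define

$$\ell=\log\frac1q,\qquad\beta=\frac{\ell}{1+\ell},\qquad W_{ij}=\frac1{1+\ell^2\rho_{ij}}\quad(i\ne j),$$

$$r_i(t,x)=1-h_i(t,x)+q+\frac1q\int_t^T\eta_s\,ds,\qquad a_i=z\,r_i^{\beta}.\tag{4}$$

Note that $r_i\ge q$ and $a_i\ge q$.

**Lemma 3.** Under Assumption A, $\mathcal L[Z(a)]\ge0$ wherever $a\in\mathcal R$.

*Proof.* Put $g_i=\beta\sqrt{\|\nabla h_i\|^2+\eta_t}\,/\,r_i$. We have $\mathcal Lr_i=-\eta_t/q\le-\eta_t/r_i$ and $(1-\beta)/\beta=1/\ell$. Hence

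$$\mathcal La_i=a_i\Big[\beta\frac{\mathcal Lr_i}{r_i}-\beta(1-\beta)\frac{\|\nabla h_i\|^2}{r_i^2}\Big]\le-\frac{a_ig_i^2}{\ell}.$$

By Assumption A, for $i\ne j$,

$$\nabla a_i\cdot\nabla a_j\ge-\rho_{ij}a_ia_jg_ig_j\ge-\tfrac12\rho_{ij}a_ia_j(g_i^2+g_j^2).$$

The chain rule and (3) now give

$$\mathcal L[Z(a)]\ge\sum_ia_ig_i^2\,Z(W_ia)\Big[\frac1\ell-\sum_{j\ne i}\rho_{ij}W_{ij}\,a_jR_j(W_ia)\Big].$$

Our choice of $W$ satisfies $\rho_{ij}W_{ij}=(1-W_{ij})/\ell^2$. By Lemma 1(b), the inner sum is at most $\ell^{-2}\log(1/a_i)\le1/\ell$. ∎

### 3.2 Joint Support Recovery

**Theorem 4.** Let Assumption A hold with $\int_0^T\eta\le q^2$. Suppose that $h_i(0,y)\ge1-q$ for all $i$, and that

$$q\,\big(1+D\log^2(1/q)\big)\le\frac1{300}.\tag{5}$$

Take $z=2$ in (4), and use the weights

$$w_i=\beta\,\frac{h_i}{r_i}\,a_iR_i(a).\tag{6}$$

Then the guided process is well defined on $[0,T]$, its law satisfies $d\mathbb Q/d\mathbb P\le e^{66qK}$, and almost surely

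$$p(c_i|Y_T)>\tfrac12\qquad\text{for every }i=1,\dots,K.$$

In particular, $Y_T\in\bigcap_i\operatorname{supp}p(\cdot|c_i)$ and all hard conditions hold, almost surely.

*Proof.* At $(0,y)$ we have $r_i\le3q$, so $r_i^\beta\le3q\cdot q^{-1/(1+\ell)}\le3eq$. For any $z\le4$ this gives $a_i\le33q$. Since $1-W_{ij}\le\ell^2\rho_{ij}$ for $i\ne j$, condition (5) implies the hypotheses of Lemma 1(c). Thus

$$a(0,y)\in\mathcal R,\qquad Z(a(0,y))\ge e^{-12ezqK}\ge e^{-33zqK}.\tag{7}$$

By Lemma 3, we may apply Lemma 2 to $\psi=\bar Z(a)$. Its log-gradient is $\sum_iw_i\nabla G_i$ with the weights (6), and (7) gives the density bound.

On a $\mathbb P$-path with $p(c_i|Y_T)\le\frac12$, we have $r_i>\frac12$ near time $T$. Then $a_i>1$ and $\psi=0$, so such paths have density zero. The statement about supports follows because the law of $Y_T$ is absolutely continuous with respect to $p$. ∎

For $D\ge2$, condition (5) holds when $q\le c/(D\log^2D)$ for a universal $c>0$. This is optimal up to the logarithms. Indeed, take $\lfloor D\rfloor+1$ hard conditions whose failure sets partition the space into equally likely parts. The total conflict is at most $D$ and each condition fails with probability below $1/D$, yet no point satisfies them all. The order $qK$ of the cost is also optimal, as independent conditions show.

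The theorem allows long-range conflict. Suppose the conditions are indexed by distinct sites of $\mathbb Z^k$. Suppose also that beyond a fixed distance $\nabla h_i\cdot\nabla h_j\ge-\omega_t|i-j|^{-\gamma}$, where $\gamma>2k$ and $\omega$ is continuous with $0<A=\int\omega<\infty$. Take $\eta=q^2\omega/A$, put $\rho_{ij}=\min(1,Aq^{-2}|i-j|^{-\gamma})$ for distant pairs, and put $\rho_{ij}=1$ for the others. Then $D=O(q^{-2k/\gamma})$, so (5) holds for all $q$ below a constant independent of $K$.

For one condition, bounded weights suffice for support recovery. For many conditions they do not.

**Proposition 5.** For every $q\in(0,\frac13)$ and every even $K$, there is an instance with $K$ hard conditions, $\eta=0$, $D=1$ and $h_i(0,y)=1-q$ that has the following property. Under any adapted weights with values in $[0,C]$, the probability that $Y_t$ converges to a data point satisfying all conditions is at most $e^{-cK}$, where $c=c(q,C)>0$.

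### 3.3 A Local Lemma for Correlated Gaussians

**Corollary 6.** Let $\xi_1,\dots,\xi_K$ be jointly Gaussian random vectors of any dimensions, with possibly singular joint covariance. Let $\rho_{ij}$ be the largest correlation between a linear function of $\xi_i$ and a linear function of $\xi_j$, and let $D=\max_i\sum_{j\ne i}\rho_{ij}$. If $A_i$ are Borel sets with $\Pr(\xi_i\notin A_i)\le q$ and (5) holds, then

$$\Pr(\xi_i\in A_i\text{ for all }i)\ge e^{-66qK}.$$

*Proof.* Take $p=\mathcal N(0,I)$ and $y=0$, so that $Y_T\sim\mathcal N(0,(1-e^{-2T})I)$ under $\mathbb P$. After centering, realize $\xi_i=L_iY_T$ with matrices $L_i$. Let $c_i$ be the event $L_ix\in A_i$.

The function $h_i(t,\cdot)$ depends only on the projection onto the row space $E_i$ of $L_i$, so $\nabla h_i\in E_i$. The largest cosine between $E_i$ and $E_j$ is $\rho_{ij}$, so Assumption A holds with $\eta=0$. The event in question has probability one under $\mathbb Q$, and $\mathbb Q\le e^{66qK}\mathbb P$. ∎

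No two of the vectors need be independent, and the sets need not be convex, symmetric or monotone.

## 4 Optimal Guidance under Weak Conflict

When the total conflict is below one, the conditions may be arbitrarily rare. Consider the analogue of the control objective of Azangulov et al. (2025),

$$\mathbb E\sum_i\log p(c_i|Y_T)-\alpha\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$

For hard conditions, it asks for the smallest KL cost among controls that satisfy all of them. We solve this problem in the minimax sense.

Let $\Phi$ be the standard normal distribution function and put $\zeta_i=\Phi^{-1}(h_i)$. If $\lambda_{\max}(\rho)<1$, which holds whenever $D<1$, let $\Phi_\rho$ be the distribution function of $\mathcal N(0,I-\rho)$.

**Theorem 7.** Let Assumption A hold with $\eta=0$, and let $0<p(c_i)<1$.

(i) If $\lambda_{\max}(\rho)<1$, the weights $w_i=h_i\,\partial_i\log\Phi_\rho(\zeta)/\Phi'(\zeta_i)$ give $p(c_i|Y_T)>0$ for all $i$ almost surely, and
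$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le-\log\Phi_\rho(\zeta(0,y)).$$

(ii) For every such $\rho$ and all initial confidences, there is an instance with hard conditions on which no control that satisfies them almost surely has smaller cost. This includes vector-valued controls.

(iii) If $\lambda_{\max}(\rho)\ge1$, there is an instance with hard conditions of probability $\frac12$ that cannot hold together.

*Proof.* (i) From $\mathcal Lh_i=0$ we get $\mathcal L\zeta_i=\zeta_i\|\nabla\zeta_i\|^2$. For $\xi\sim\mathcal N(0,I-\rho)$, conditioning on $\xi_i$ gives

$$\partial_i\Phi_\rho(\zeta)=\Phi'(\zeta_i)\Pr\big(\xi_j+\rho_{ij}\xi_i\le\zeta_j+\rho_{ij}\zeta_i\text{ for all }j\ne i\big).$$

Differentiating shows that $\partial_i\partial_j\Phi_\rho\ge0$ for $j\ne i$, and that

$$\partial_i^2\Phi_\rho+\zeta_i\partial_i\Phi_\rho=\sum_{j\ne i}\rho_{ij}\,\partial_i\partial_j\Phi_\rho .$$

Each $\nabla\zeta_i$ is a positive multiple of $\nabla h_i$, so Assumption A yields

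$$\mathcal L[\Phi_\rho(\zeta)]=\sum_{i<j}\partial_i\partial_j\Phi_\rho\cdot\Big(\rho_{ij}\|\nabla\zeta_i\|^2+\rho_{ij}\|\nabla\zeta_j\|^2+2\nabla\zeta_i\cdot\nabla\zeta_j\Big)\ge0 .$$

Apply Lemma 2 to $\psi=\Phi_\rho(\zeta)$, and note that $\psi\le\min_ih_i$.

(ii) Take $p=\mathcal N(0,I_K)$, $y=0$, and unit vectors $v_i$ with Gram matrix $I-\rho$. Let $c_i$ be a half-space $\{v_i\cdot x<\theta_i\}$ with the prescribed initial confidence. The cosines equal $-\rho_{ij}$, and the intersection has $\mathbb P$-probability $\Phi_\rho(\zeta(0,y))$. Any law concentrated on an event $E$ has cost at least $-\log\mathbb P(E)$.

(iii) Repeat the construction with Gram matrix $I-\rho/\lambda_{\max}(\rho)$ and $\theta_i=0$. A Perron vector $\pi\ge0$ of $\rho$ gives $\sum_i\pi_iv_i=0$, so the open half-spaces have no common point. ∎

## 5 Computation of the Guidance Weights

The sum defining $Z$ has $2^K$ terms. The approximation scheme of Harvey et al. (2018) is polynomial for sparse hard-core interactions at a fixed distance from the boundary of $\mathcal R$. Our interactions are dense, and trajectories can approach the boundary. We handle the first difficulty with a sampling estimator. Throughout, real arithmetic, $\exp$, $\log$ and uniform random draws have unit cost.

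**Lemma 8.** Let $a\in\mathcal R$ satisfy $a_i\ge q$ and $N(a)\le L$, where $L\ge1$. For $\varepsilon,\delta\in(0,1)$, there is a randomized algorithm that, with probability at least $1-\delta$, returns $\hat R_i\in[(1-\varepsilon)R_i(a),(1+\varepsilon)R_i(a)]$ for all $i$ after $\mathrm{poly}(K,L,1/q,1/\varepsilon,\log(1/\delta))$ operations.

To stay away from the boundary, we lower $z$ slightly whenever $N(a)$ becomes large. Each such reset doubles $Z$, so many resets are unlikely. Set

$$\Lambda=132qK,\qquad J=\lceil\log_2(e^\Lambda/\delta)\rceil,\qquad M=2J,\qquad\varepsilon=\frac{\delta q}{50M\sqrt{K(1+4\Lambda)}}.$$

**Algorithm 1.** Start with $z=4$ and alternate two steps until time $T$.

1. *Update.* Compute $\hat R$ by Lemma 8 with $L=5M$. If $\sum_ia_i\hat R_i>2M$, multiply $z$ by $1-1/M$ (a *reset*) and repeat this step. At the $J$-th reset, give up and switch guidance off.
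2. *Advance.* Run (1) with the weights (6), using the frozen $\hat R$ in place of $R(a)$, until some $\log r_i$ has moved by $\varepsilon/M$.

**Theorem 9.** Under the hypotheses of Theorem 4, the following holds with probability at least $1-4\delta$. Algorithm 1 ends with $p(c_i|Y_T)>\frac12$ for all $i$, and its updates use $\mathrm{poly}(K,1/q,1/\delta)$ operations in total.

The polynomial does not depend on $d$, $T$ or the data distribution.

## 6 Limitations and Future Work

We assume exact scores and continuous time, and Theorem 9 does not count the cost of integrating (1). The sampler must know a valid matrix $\rho$ and the initial confidences. Its output satisfies the conditions and has bounded density, but it need not follow the exact joint conditional law. The constants are not optimized, and we report no experiments.

We do not know whether the logarithms in (5) are necessary. Nor do we know whether, for scalar Gaussians, the row sum in Corollary 6 can be replaced by the operator norm of the correlation matrix.

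## 7 Conclusion

Pairwise angles between guidance fields suffice to guarantee that many conditions can be composed. Below total conflict one, any conditions can be composed, and the Gaussian orthant function gives the minimax weights. Above it, the tolerable failure probability is $1/D$ up to logarithms, regardless of the number of conditions. In both regimes, adaptive scalar weights achieve this in a single trajectory.

## A Missing Proofs and Calculations

### A.1 Proof of Lemma 1

Let $a^{(i)}$ be $a$ with coordinate $i$ set to zero. Whenever $a^{(i)}\in\mathcal R$, put $\kappa_i=Z(W_ia)/Z(a^{(i)})$. Since $Z$ is affine in $a_i$, (3) gives

$$Z(a)=Z(a^{(i)})(1-a_i\kappa_i),\qquad\text{and so}\quad R_i(a)=\frac{\kappa_i}{1-a_i\kappa_i}\ \text{ on }\mathcal R.\tag{8}$$

Integrating $-\nabla\log Z$ along the segment from $W_ia$ to $a^{(i)}$ gives

$$\log\kappa_i=\sum_{j\ne i}(1-W_{ij})a_j\int_0^1R_j\big((1-s)W_ia+sa^{(i)}\big)\,ds.\tag{9}$$

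Coordinate $i$ vanishes on this segment, so the ratios in (9) belong to a system with $K-1$ sites.

(a) By induction on $K$, (9) shows that $\kappa_i$ is nondecreasing. By (8), so is $R_i$.

(b) By (a), the left side of the claim is at most $\log\kappa_i$. By (8), $a_i\kappa_i<1$.

(c) By induction on $K$, we have $a^{(i)}\in\mathcal R$ and the ratios in (9) are at most $4$. Hence $\kappa_i\le e^{1/2}<2$, and (8) gives $Z(a)>0$. The same applies to every point of $[0,a]$. So $a\in\mathcal R$, and (8) gives $R_i\le4$ on $[0,a]$. Integrating from $0$ to $a$ bounds $Z(a)$.

(d) While $\lambda a\in\mathcal R$, the map $\lambda\mapsto Z(\lambda a)$ is convex by (3). It therefore lies above its tangent at $\lambda=1$, which is the stated bound. Since $\bar Z$ is continuous and vanishes outside $\mathcal R$, the ray cannot leave $\mathcal R$ while this tangent is positive. For the last claim, use $Z(\lambda W_ia)\le Z(W_ia)$. ∎

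### A.2 Proof of Lemma 2

For large $n$, let $\tau_n$ be the first time that $\psi(t,Y_t)\le1/n$, or $\|Y_t\|\ge n$, or $t\ge T-1/n$. Under $\mathbb P$, up to time $\tau_n$,

$$d\log\psi=\big(\mathcal L\psi/\psi-\|u\|^2\big)dt+\sqrt2\,u\cdot dB_t .$$

Since $\mathcal L\psi\ge0$,

$$\mathcal E_{\tau_n}(u)\le\psi(\tau_n,Y_{\tau_n})/\psi_0\le1/\psi_0.\tag{10}$$

So $\mathcal E_{\tau_n}(u)$ is a bounded martingale in $n$. Let $\mathcal E$ be its limit, and put $\mathbb Q=\mathcal E\,\mathbb P$.

Paths are bounded under $\mathbb P$. On the event $\lim\tau_n<T$ we therefore have $\psi(\tau_n,Y_{\tau_n})\to0$, and so $\mathcal E=0$. Hence $\tau_n\to T$ almost surely under $\mathbb Q$. By Girsanov's theorem, $Y$ solves (1) on $[0,T)$ under $\mathbb Q$.

The drift is locally Lipschitz in $x$ on $\{\psi>0\}$, which gives uniqueness. Continuity at $T$ follows from $\mathbb Q\ll\mathbb P$, and the density bound follows from (10). ∎

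### A.3 Proof of Proposition 5

Take $y=0$ and $K/2$ independent planar blocks. Each block has atoms $x_\pm=(\pm1,0)$ and $x_*=(0,4)$, with masses chosen so that their posterior probabilities at $(0,y)$ are $q$, $q$ and $1-2q$. Its two conditions are $x\ne x_+$ and $x\ne x_-$. Fields from different blocks are orthogonal, so $D=1$.

Within one block, change variables to $\xi=Y_t/(2\sinh(T-t))$ and $s=(e^{2(T-t)}-1)^{-1}-(e^{2T}-1)^{-1}$. The posterior $\pi(x)$ is proportional to the initial posterior times $e^{\xi\cdot x-s\|x\|^2/2}$. Let $m$ be its mean, and let $m_\pm$ be its mean given $x\ne x_\pm$. Then (1) becomes

$$d\xi=\Big[m+\sum_\pm w_\pm\,\pi(x_\pm)(m_\pm-x_\pm)\Big]ds+d\tilde B_s,\qquad\xi_0=0,$$

for a Brownian motion $\tilde B$. Success requires $\xi_s/s\to x_*$.

The outward drift of the first coordinate $\xi^1$ is at most $1+2Ce^{-2|\xi^1|}$. This is at most $2$ once $|\xi^1|\ge L_0:=\frac12\log(1+2C)$. The drift of the second coordinate is at most

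$$4(1+2C)\min\Big(1,\frac{\pi(x_*)}{\min_\pm\pi(x_\pm)}\Big)\le4(1+2C)\min\big(1,\ q^{-1}e^{4\xi^2+|\xi^1|-15s/2}\big).$$

Consider the event that $|\tilde B^1_s|\le1+s/2$ for all $s\ge0$ and $\tilde B^2_s\le-n+s/2$ for all $s\ge1$. It has positive probability for every $n$. On this event, $|\xi^1_s|\le L_0+2+3s$.

Let $A=4(1+2C)+1$. The drift accumulated by $\xi^2$ up to time $1$ is at most $A-1$. As long as the accumulated drift is at most $A$, the drift at time $s\ge1$ is at most $C'e^{-4n-5s/2}$, with $C'=C'(q,C)$. For large $n$ this integrates to less than one, so the accumulated drift never reaches $A$. Thus $\limsup\xi^2_s/s\le\frac12$, and the block fails.

These events depend only on the Brownian motions of their own blocks, so they are independent. ∎

### A.4 Proof of Lemma 8

*A fixed point.* Put $x^{i,s}=(1-s)W_ix+sx$. For $F=(F_1,\dots,F_K)$, define

$$(\mathcal SF)_i(x)=\exp\Big(\sum_{j=1}^K(1-W_{ij})\,x_j\int_0^1F_j(x^{i,s})\,ds\Big).$$

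Integrating $-\nabla\log Z$ from $W_ix$ to $x$ shows that $\mathcal SR=R$ on $\mathcal R$. The operator $\mathcal S$ preserves the pointwise order. With $F^{[\lambda]}(x)=\lambda F(\lambda x)$, it also satisfies

$$\lambda\,\mathcal S(F^{[\lambda]})=(\mathcal SF)^{[\lambda]}.\tag{11}$$

Let $F^0=0$ and $F^{m+1}=\mathcal SF^m$. These functions are nondecreasing in $x$ and bounded by $R$. Put $\mu=1+\varepsilon/(4L)$. We claim that whenever $\mu x\in\mathcal R$,

$$(R-F^m)(x)\le\mu^{-m}(R-F^m)(\mu x).\tag{12}$$

For $m=0$ this is Lemma 1(a). For the inductive step, write $R_i-F_i^{m+1}=F_i^{m+1}(e^{H_i}-1)$, where $H_i=\log(\mathcal S(R-F^m))_i\ge0$. The inductive hypothesis gives $H_i(x)\le\mu^{-m-1}H_i(\mu x)$. Convexity of $e^H-1$ and monotonicity of $F_i^{m+1}$ complete the step.

*Stability.* Let $\hat F^0=0$, and suppose that on $[0,a]$

$$\mu^{-1}\mathcal S\hat F^m\le\hat F^{m+1}\le\mu\,\mathcal S\hat F^m.\tag{13}$$

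By Lemma 1(d), $\mu a\in\mathcal R$. Induction with (11) gives $(F^m)^{[1/\mu]}\le\hat F^m\le R^{[\mu]}$ on $[0,a]$. Evaluate this at $a$, and use (12) together with Lemma 1(d) at $a$ and at $a/\mu$:

$$\frac{1-\varepsilon/4-\mu^{-m}}{\mu}\,R(a)\le\hat F^m(a)\le\frac{\mu}{1-\varepsilon/4}\,R(a).$$

So $m=O(L\varepsilon^{-1}\log(4/\varepsilon))$ rounds give the required accuracy. In every round, $\sum_ja_j\hat F_j^m(a)\le2L$ and $(\mathcal S\hat F^m)_i(a)\le2L/q$.

*One round.* We achieve (13) by sampling monomials, in the spirit of Maurey's empirical method. Store each $\hat F_j^m$ as a nonnegative combination of $n$ monomials $(x/a)^\nu=\prod_l(x_l/a_l)^{\nu_l}$, with $\nu\in\mathbb N^K$.

Replace the integral in $\mathcal S$ by a Riemann sum with $n$ nodes. The integrand is monotone, so the exponent changes by at most $2L/n$. The new exponent has the form $\sum_k\lambda_k(x/a)^{\nu^k}$, with at most $Kn$ terms and explicit $\lambda_k\ge0$. For independent $P_k\sim\mathrm{Poisson}(\lambda_k)$ and $\nu=\sum_kP_k\nu^k$,

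$$\exp\Big(\sum_k\lambda_k(x/a)^{\nu^k}\Big)=e^{\sum_k\lambda_k}\ \mathbb E\,(x/a)^\nu.\tag{14}$$

Define $\hat F_i^{m+1}$ by replacing this expectation with an average over $n$ independent copies of $\nu$.

For $0<x\le a$, the map $\nu\mapsto(x/a)^\nu$ takes values in $[0,1]$, and its superlevel sets are half-spaces. By Vapnik and Chervonenkis (1971), $\mathrm{poly}(K,1/\varepsilon',\log(1/\delta'))$ samples estimate the probabilities of all half-spaces in $\mathbb R^K$ within $\varepsilon'$, with probability $1-\delta'$. Integrating over levels, the average is within $\varepsilon'$ of the expectation for all such $x$. By continuity, this extends to $[0,a]$.

The left side of (14) is at least one, and the prefactor is $O(L/q)$ once $n\ge L$. The total relative error is therefore $O(L/n+L\varepsilon'/q)$. A polynomial choice of $n$ and a union bound give (13) for all rounds and all $i$.

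Finally, the Poisson means are $O(L)$. Each round therefore costs polynomially many operations, outside an event whose probability we include in $\delta$. ∎

### A.5 Proof of Theorem 9

Run the $k$-th call to Lemma 8 with failure probability $\delta/(2k^2)$. For the analysis, replace any failed call by the exact answer. This changes the law by at most $\delta$ in total variation.

*The calls are valid.* Initially, Lemma 1(c) and (7) give $N(a)\le\Lambda\le M$ and $Z(a)\ge e^{-\Lambda}$. A reset does not increase $N$. After a completed update, $N(a)\le2M/(1-\varepsilon)\le3M$.

Until the next update, each $a_i$ changes by a factor of at most $e^{\varepsilon/M}\le1+2\varepsilon/M$. By Lemma 1(a) and (d), $a$ stays in $\mathcal R$, and each $R_i$ changes by a factor between $1-6\varepsilon$ and $(1-6\varepsilon)^{-1}$. Since $\varepsilon\le1/20$, throughout every advance step

$$N(a)\le5M,\qquad|\hat R_i-R_i(a)|\le10\varepsilon R_i(a).\tag{15}$$

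Before the algorithm gives up, $z\ge4(1-1/M)^J\ge2$. So $a_i<1$ forces $h_i>\frac12+q$, and a run that never gives up succeeds.

*The ideal control.* Regard the updates and resets as functions of the path and of independent random coins. Under $\mathbb P$ there are finitely many, since each $r_i$ is continuous on $[0,T]$ along the path. Let $\hat u$ be the control of the algorithm, and let $u$ be the same control with $R(a)$ in place of $\hat R$.

Under $\mathbb P$, both $\int u\cdot dB$ and $\int\hat u\cdot dB$ are integrals of bounded processes against the bounded martingales $h_i$. They are therefore continuous BMO martingales, whose exponentials are uniformly integrable (Kazamaki, 1994). Let $\mathbb Q$ and $\hat{\mathbb Q}$ be the resulting laws.

Between resets, Lemma 3 and the computation leading to (10) show that $\mathcal E_t(u)/Z(a)$ is nonincreasing. A reset occurs only when $N(a)\ge M$, and then it at least doubles $Z(a)$ by Lemma 1(d). After $j$ resets, therefore,

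$$\mathcal E_t(u)\le2^{-j}e^{\Lambda}.$$

It follows that $\mathbb Q(\text{give up})\le2^{-J}e^\Lambda\le\delta$ and $\mathbb E_{\mathbb Q}\int\|u\|^2dt\le\Lambda$.

*The approximation error.* Under $\mathbb Q$, the drift of $h_i^2$ is

$$2\|\nabla h_i\|^2+4h_i\,u\cdot\nabla h_i\ge\|\nabla h_i\|^2-4\|u\|^2 .$$

Since $h_i^2\le1$, localization gives $\mathbb E_{\mathbb Q}\int\|\nabla h_i\|^2dt\le1+4\Lambda$. By (15), $\|u-\hat u\|\le50\varepsilon Mq^{-1}\max_i\|\nabla h_i\|$. Hence

$$\mathrm{KL}(\mathbb Q\|\hat{\mathbb Q})=\mathbb E_{\mathbb Q}\int\|u-\hat u\|^2dt\le(50\varepsilon M/q)^2K(1+4\Lambda)=\delta^2 .$$

By Pinsker's inequality, the two laws differ by at most $\delta$ in total variation.

*The number of updates.* Between two updates, some $r_i$ moves by at least $\theta=q\varepsilon/M$. Under $\mathbb Q$, each $r_i$ is the sum of a martingale and a finite-variation process. The martingale has expected quadratic variation at most $2(1+4\Lambda)$. The other part has expected total variation at most $q+\Lambda+(1+4\Lambda)$.

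One of the two parts must move by $\theta/2$, so the expected number of updates is $O(K(1+\Lambda)/\theta^2)$. By Markov's inequality, the number of calls is polynomial outside an event of $\mathbb Q$-probability $\delta$. Adding the four error terms proves the theorem. ∎
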